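\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\bg}{\boldsymbol\gamma}

\begin{document}

\title[Dynamic weak optimal entropy transport problems]{Which Dynamic Transport Problems Are Weak Optimal Entropy Transport Problems?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine which Benamou--Brenier problems with a source term on the flat torus can be written as a weak transport cost plus two entropy penalties on the marginals, in the sense of Chung and Trinh. The growth penalty is any superlinear convex function with minimum zero. With diffusion and quadratic kinetic energy, such a static form exists if and only if the growth rate is frozen or the model is a Schr\"odinger bridge with killing. Without diffusion, for kinetic energy $|v|^p/p$ with $p>1$, it exists if and only if the growth rate is frozen or the model is the Hellinger--Kantorovich one, up to rescaling time and mass. We also solve a nonlocal model on compact metric spaces, in which mass may be relocated. It defines a geodesic quasi-distance whose static form has logarithmic entropies and a nonlinear cost of Marton type.
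\end{abstract}

\maketitle

\section{Introduction}

The formula of Benamou and Brenier \cite{BB} identifies the quadratic Monge--Kantorovich cost with a least kinetic energy. It has a counterpart with diffusion, whose static side is the Schr\"odinger problem \cite{Leo}. In both cases the dynamic description models an evolution, while the static one involves only a coupling of its endpoints.

When mass can be created and destroyed, the dynamic description is easy to write down. Let $X=(\R/2\pi\mathbb Z)^d$, $d\ge1$, and let $\cM(X)$ be the set of finite nonnegative Borel measures on $X$. Fix $\eps\ge0$, $p>1$ and a \emph{growth penalty}, that is, a convex lower semi-continuous function $\Psi:\R\to[0,\infty]$ with
$$\min\Psi=0,\qquad \lim_{|g|\to\infty}\Psi(g)/|g|=+\infty.$$
For $\mu_1,\mu_2\in\cM(X)$ put
\begin{equation}\label{dyn}
\cD(\mu_1,\mu_2):=\inf\int_0^1\!\!\int_X\Big(\frac{|v|^p}{p}+\Psi(g)\Big)d\rho_t\,dt .
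\end{equation}
The infimum is taken over weakly continuous curves $\rho_t\in\cM(X)$ from $\mu_1$ to $\mu_2$ and Borel fields $v,g\in L^1(d\rho_tdt)$ which solve, in the sense of distributions,
\begin{equation}\label{cont}
\partial_t\rho+\operatorname{div}(v\rho)=\tfrac\eps2\Delta\rho+g\rho .
\end{equation}

For $\eps=0$, $p=2$ and quadratic $\Psi$, this is the squared Hellinger--Kantorovich distance of \cite{CPSV1,KMV,LMS18}. Liero, Mielke and Savar\'e \cite{LMS18} proved that it equals a static problem, in which a transport cost is added to two logarithmic entropies of the marginals. For $\eps>0$ and $p=2$, problem \eqref{dyn} is known as regularized unbalanced optimal transport. Baradat and Lavenant \cite{BL} related it to entropy minimization with respect to branching Brownian motion. General growth penalties and branching models remain under active study, see for instance \cite{Br,Y}.

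On the other hand, a classical transport cost cannot describe the case $\eps>0$ even when mass is conserved. There the cost of leaving a point is a nonlinear function of the law of the destination, so it is a weak cost in the sense of Gozlan, Roberto, Samson and Tetali \cite{GRST}. Chung and Trinh \cite{CT} combined weak costs with entropies in the weak optimal entropy transport (WOET) problem
\begin{equation}\label{woet}
\cE_C(\mu_1,\mu_2):=\inf_{\bg\in\cM(X\times X)}\Big\{\sum_{i=1}^2\cF_i(\gamma_i|\mu_i)+\int_XC(x,\gamma_x)\,d\gamma_1(x)\Big\}.
\end{equation}
Here $\gamma_1,\gamma_2$ are the marginals of $\bg$, and $(\gamma_x)$ is its disintegration with respect to $\gamma_1$. The divergences $\cF_i$ are induced by admissible entropy functions $F_i$, recalled in Section 2. The cost $C:X\times\cP(X)\to(-\infty,+\infty]$ is lower semi-continuous, bounded from below and convex in its second variable. This class contains both the Schr\"odinger and the Hellinger--Kantorovich costs, so it is the natural place to look for a static formula for \eqref{dyn}.

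In this paper, we find all the cases in which such a formula exists. We say that $\cD$ \emph{has a static form} if $\cD=\cE_C$ for some $F_1,F_2,C$ as above. We call $\Psi$ \emph{frozen} if it is finite at only one point. Our main result concerns the diffusive case.

\begin{theorem}\label{T1}
Let $\eps>0$, $p=2$, and let $\Psi$ be a growth penalty. Then $\cD$ has a static form if and only if $\Psi$ is frozen or, for some $a>0$,
\begin{equation}\label{kill}
\Psi(g)=\begin{cases}\eps\big(|g|\log(|g|/a)-|g|+a\big)&\text{if }g\le0,\\ +\infty&\text{if }g>0.\end{cases}
\end{equation}
\end{theorem}

The penalty \eqref{kill} describes Brownian particles killed at rate $a$, whose Schr\"odinger bridges were studied by Chen, Georgiou and Pavon \cite{CGP}. Without diffusion we can treat every exponent.

\begin{theorem}\label{T2}
Let $\eps=0$, $p>1$, and let $\Psi$ be a growth penalty. Then $\cD$ has a static form if and only if $\Psi$ is frozen, or $p=2$ and $\Psi(g)=(g+a)^2/(4\kappa)$ for some $a\in\R$, $\kappa>0$.
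\end{theorem}

We assume no smoothness of $\Psi$, $F_i$ or $C$. The static form is required only for the time horizon $1$, and it is not assumed to define a distance. Two special cases are worth stating.

\begin{corollary}\label{C1}
Let $\Psi(g)=\lambda|g|^r$ with $\lambda>0$ and $r>1$. If $\eps=0$, then $\cD$ has a static form exactly when $p=r=2$. If $\eps>0$ and $p=2$, it never has one.
\end{corollary}

\begin{corollary}\label{C2}
Let $\eps>0$ and $p=2$. Let $\lambda>0$, and let $(a_n)_{n\ge0}$ be an offspring distribution whose generating function is entire. Define $\Psi$ by
$$\sup_g\{-gz-\Psi(g)\}=\eps\lambda\sum_{n\ge0}a_n\big(e^{(1-n)z/\eps}-1\big),\qquad z\in\R.$$
Then $\cD$ has a static form if and only if $a_n=0$ for every $n\ge2$.
\end{corollary}

The penalties in Corollary \ref{C2} are those of the branching models in \cite{BL}. Thus any possibility of birth rules out a static form, whatever entropies and weak cost one tries.

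Weak costs do give a new solvable model once mass is allowed to jump. Let $Y$ be a compact metric space and $k>0$. Put
$$\cT_k(\mu_1,\mu_2):=\inf\int_0^1\!\!\int_Y\Big(\frac{g^2}{4}+\frac{r^2}{4k}\Big)d\rho_t\,dt,$$
where $\rho_t$ is a weakly continuous curve from $\mu_1$ to $\mu_2$ and
$$\partial_t\rho_t=(g-r)\rho_t+\sigma_t,\qquad r\ge0,\quad \sigma_t\in\cM(Y),\quad\sigma_t(Y)=\int_Y r\,d\rho_t .$$
So mass is picked up at rate $r$ and may be put down anywhere. Let $U(s):=s\log s-s+1$, and for $w\ge0$, $m\in[0,1]$ let
$$j_k(w):=\log\frac{(1+k)e^w-k}{ke^w+1-k},\qquad \vartheta_k(m):=\sup_{w\ge0}\{j_k(w)-(1-m)w\}.$$

\begin{theorem}\label{T3}
On every compact metric space $Y$ we have $\cT_k=\cE_C$, with
$$F_1=F_2=U,\qquad C(x,\omega)=\vartheta_k\big(\omega(Y\setminus\{x\})\big).$$
The function $\sqrt{\cT_k}$ is finite, vanishes only on the diagonal and satisfies the triangle inequality. Any two measures are joined by a constant speed geodesic. If $Y$ has at least two points, then $\cT_k$ is not an entropy transport problem with a classical cost, for any choice of entropies.
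\end{theorem}

Costs depending only on $\omega(Y\setminus\{x\})$ go back to Marton \cite{Mar}. For $k=1$ one finds
$$\vartheta_1(m)=(1-m)\log(1-m)-(2-m)\log(1-m/2),$$
which is the function used by Talagrand \cite[Section 4.2]{Tal} for his convex distance inequality. Here it plays the role that $-\log\cos^2$ has in \cite{LMS18}.

\begin{remark}
The ``if'' parts of Theorems \ref{T1} and \ref{T2} are essentially known \cite{BB,CGP,Leo,LMS18}, and the new statements are the converses. Static descriptions of a less rigid kind exist more widely: see the semi-couplings of \cite{CPSV2}, the unnormalized kernels of \cite{CGK}, and \cite{SW} for $p=1$. These do not separate the entropies from the transport cost as \eqref{woet} does. De Ponti \cite{D} studied the different question of which entropies produce distances. We do not treat penalties of linear growth, which include partial transport \cite{CPSV2}. Nor do we treat $\eps>0$ with $p\ne2$, or entropies that depend on the position.
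\end{remark}

The proofs rest on one observation. The dual operator of a weak cost commutes with the addition of constants. Hence a static form gives the time-one map of the Hamilton--Jacobi equation of \eqref{dyn} a one-parameter group of symmetries, acting pointwise on the values of the data (Lemma \ref{Lsym}). For $\eps>0$ we test this symmetry first on rapidly oscillating data and then on small perturbations of constants. The second test is a linearization of the kind used for inverse problems, see \cite{Isa}. For $\eps=0$ we combine the symmetry with conservation of energy and obtain a linear functional equation.

Section 2 collects facts on entropies and on the dual of \eqref{dyn}. Section 3 proves the ``only if'' parts of Theorems \ref{T1} and \ref{T2}. Section 4 treats the solvable examples, which give the ``if'' parts and Theorem \ref{T3}.

\section{Preliminaries}

We write $\cP(X)$ for the Borel probability measures on $X$, and $q:=p/(p-1)$. The letter $M$ denotes a constant which may change from line to line.

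An admissible entropy function is a convex lower semi-continuous function $F:[0,\infty)\to[0,\infty]$ that is finite somewhere in $(0,\infty)$. We put
$$F'_\infty:=\lim_{s\to\infty}F(s)/s,\qquad F^\circ(\varphi):=\inf_{s\ge0}\{s\varphi+F(s)\}.$$
The function $F^\circ$ is concave, nondecreasing and upper semi-continuous. If $\gamma=\sigma\mu+\gamma^\perp$ is the Lebesgue decomposition of $\gamma$, then
$$\cF(\gamma|\mu):=\int F(\sigma)\,d\mu+F'_\infty\gamma^\perp(X).$$
The reverse entropy is $R(r):=rF(1/r)$, with $R(0):=F'_\infty$. It satisfies $R'_\infty=F(0)$. By \cite[Lemma 2.11]{LMS18}, if $\mu=\varrho\gamma+\mu^\perp$, then
\begin{equation}\label{rev}
\cF(\gamma|\mu)=\int R(\varrho)\,d\gamma+F(0)\mu^\perp(X).
\end{equation}

For a weak cost $C$ let $R_C\varphi(x):=\inf_{\omega\in\cP(X)}\{C(x,\omega)+\int\varphi\,d\omega\}$. We will use the duality theorem of Chung and Trinh \cite[Theorem 1]{CT}. On any Polish space, if $C$ is as in \eqref{woet} and $(F_1)'_\infty=(F_2)'_\infty=+\infty$, then
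\begin{equation}\label{CT}
\cE_C(\mu_1,\mu_2)=\sup_{\varphi\in C_b}\Big\{\int F_1^\circ(R_C\varphi)\,d\mu_1+\int F_2^\circ(-\varphi)\,d\mu_2\Big\}.
\end{equation}

Next we describe the dual of \eqref{dyn}. Let
$$h(z):=\sup_{g\in\R}\{-gz-\Psi(g)\}.$$
This is a finite convex function with $h(0)=0$, and it determines $\Psi$. The penalty is frozen exactly when $h(z)=az$ for some $a\in\R$, and \eqref{kill} corresponds to $h(z)=\eps a(e^{z/\eps}-1)$.

Let $P_t$ be the flow of $\dot z=-h(z)$, and let $I$ be the set of $z$ for which $P_t(z)$ exists on $[0,1]$. Since $h$ lies above a linear function, $I=(z_*,+\infty)$ with $-\infty\le z_*<0$. The map $P:=P_1$ is continuous and strictly increasing on $I$. Moreover $P(0)=0$, and $P(z)\to-\infty$ as $z\downarrow z_*$.

For $g\in L^1(0,1)$ we always write $m(t):=\exp\int_0^tg$. Let $z\in I$, and let $e\ge0$ be bounded and measurable on $[0,1]$. By comparison with $P_t$, the problem $\dot\zeta=h(\zeta)-e$, $\zeta(1)=z$ has a solution on $[0,1]$. Differentiating $m\zeta$ gives
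\begin{equation}\label{cal}
\int_0^1m\,(\Psi(g)+e)\,dt+z\,m(1)=\zeta(0)+\int_0^1m\,\big(\Psi(g)+g\zeta+h(\zeta)\big)dt .
\end{equation}
The last integrand is nonnegative, and it vanishes exactly where $-g\in\partial h(\zeta)$.

For $\xi\in C(X,I)$ and $t\in[0,1]$ we now define $S_t\xi$. If $\eps=0$, we put
$$S_t\xi(x):=\inf\Big\{\int_0^tm\Big(\frac{|\dot y|^p}p+\Psi(g)\Big)ds+m(t)\,\xi(y(t))\Big\},$$
the infimum being over $g\in L^1$ and absolutely continuous paths $y$ with $y(0)=x$. If $\eps>0$ and $p=2$, we put $S_t\xi:=-\eps\log w_t$, where
\begin{equation}\label{kpp}
\partial_tw=\tfrac\eps2\Delta w+f(w),\qquad w_0=e^{-\xi/\eps},\qquad f(u):=\frac u\eps\,h(-\eps\log u).
\end{equation}
The function $f$ is locally Lipschitz on $(0,\infty)$, so the comparison principle gives a solution on $[0,1]$.

In both cases $S_t$ is monotone, commutes with translations of $X$, and acts on constants as $P_t$. It is also locally Lipschitz for the uniform norm, uniformly in $t$. For $\eps=0$ this holds because $S_t$ is concave and locally bounded. Only these two cases are considered below.

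\begin{lemma}\label{Ldual}
\begin{enumerate}[label=(\arabic*)]
\item $\cD$ is convex, positively one-homogeneous and weakly lower semi-continuous.
\item For every $\mu_1\in\cM(X)$ and $\xi\in C(X,I)$,
\begin{equation}\label{val}
\inf_{\mu_2\in\cM(X)}\Big\{\cD(\mu_1,\mu_2)+\int\xi\,d\mu_2\Big\}=\int S_1\xi\,d\mu_1.
\end{equation}
\item Assume that $I=\R$, or that the infimum in \eqref{val} is $-\infty$ for every $\xi\in C(X)$ with $\min\xi<z_*$. Then
\begin{equation}\label{ddual}
\cD(\mu_1,\mu_2)=\sup_{\xi\in C(X,I)}\Big\{\int S_1\xi\,d\mu_1-\int\xi\,d\mu_2\Big\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) In the variables $(\rho,v\rho,g\rho)$, equation \eqref{cont} is linear, and the action is convex, homogeneous and lower semi-continuous \cite[Theorem 2.34]{AFP}. Take a sequence with bounded actions and bounded initial masses. The inequality $|g|\le\Psi(g)+M$ and Gronwall's lemma bound the masses of $\rho_t$. By superlinearity the functions $t\mapsto\int(|v|+|g|)d\rho_t$ are equi-integrable. So the curves are equicontinuous, and a subsequence converges to a solution of \eqref{cont}.

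(2) By monotonicity and approximation we may assume that $\xi$ is smooth. Put $\zeta_t:=S_{1-t}\xi$. We claim that
\begin{equation}\label{sub}
\partial_t\zeta+\tfrac\eps2\Delta\zeta\ge\tfrac1q|\nabla\zeta|^q+h(\zeta)\quad\text{a.e.}
\end{equation}
If $\eps>0$, then $\zeta$ is of class $C^{1,2}$ and equality holds by \eqref{kpp}. If $\eps=0$, then $\zeta$ is Lipschitz. This follows from translation invariance, dynamic programming and the bound $\|S_\tau\xi-\xi\|_\infty\le M\tau$. Dynamic programming with constant controls then gives \eqref{sub} at points of differentiability.

By convexity, \eqref{sub} is preserved by mollification in $x$. Testing \eqref{cont} with the mollified function and using Young's inequality, we get ``$\ge$'' in \eqref{val}.

For the converse, suppose first that $\eps>0$. Take $v=-\nabla\zeta$ and a bounded Borel selection $g\in-\partial h(\zeta)$. Let $\rho_t$ be the distribution of the diffusion with drift $v$, started from $\mu_1$ and weighted by $\exp\int_0^tg$. Then all the above inequalities are equalities.

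If $\eps=0$, a nearly optimal pair $(y,g)$ at $x$ remains nearly optimal, after translation, at points close to $x$. We cover $X$ by finitely many such neighbourhoods and integrate the curves $m(t)\delta_{y(t)}$ with respect to $\mu_1$. By Jensen's inequality, the action of the resulting curve is at most the integral of the actions.

(3) This follows from (1), (2) and the Fenchel--Moreau theorem. Functions with $\min\xi=z_*$ are handled by adding a small positive constant.
\end{proof}

\section{Dynamic weak optimal entropy transport problems}

Throughout this section we assume that $\cD=\cE_C$. We put $\cS:=P^{-1}\circ S_1$, so that $\min\xi\le\cS\xi\le\max\xi$ for $\xi\in C(X,I)$. We first extract a symmetry of $\cS$.

\begin{lemma}\label{Lsym}
There is a concave, strictly increasing function $\beta:I\to\R$ with $\beta(0)=0$ which has the following properties. Let $\Omega:=\beta(I)$, $Z:=\beta^{-1}$ and $G_b(z):=Z(\beta(z)+b)$.
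\begin{enumerate}[label=(\arabic*)]
\item The function $\alpha:=P\circ Z$ is concave on $\Omega$.
\item $\cS(G_b\circ\xi)=G_b\circ\cS\xi$ whenever $\xi\in C(X,I)$ and $\beta\circ\xi+b$ takes values in $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta_0:=R_2^\circ$. Fix $x\in X$ and $\xi\in C(X,I)$. By \eqref{val}, \eqref{woet} and \eqref{rev}, the finite number $S_1\xi(x)$ is the infimum over $\bg$ and $\mu_2=\varrho\gamma_2+\mu_2^\perp$ of
$$\cF_1(\gamma_1|\delta_x)+\int C(y,\gamma_y)\,d\gamma_1+\int\big(R_2(\varrho)+\varrho\xi\big)d\gamma_2+\int\big(F_2(0)+\xi\big)d\mu_2^\perp .$$

We claim that $\beta_0$ is finite on $I$. Clearly $\beta_0<+\infty$. Suppose that $\beta_0(z)=-\infty$ for some $z\in I$. Taking $\xi\equiv z$, we see that the first two terms can be finite only for $\bg=0$. Then $P\equiv F_1(0)$, which is absurd.

It follows that $\beta_0$ is continuous on $I$ and that $\xi\ge-F_2(0)$. Minimizing in $\mu_2$, for which simple functions $\varrho$ suffice, replaces the last two terms by $\int\beta_0(\xi)\,d\gamma_2$.

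Now write $\bg=s\,\delta_x\otimes\omega+\bg'$, where $s\ge0$, $\omega\in\cP(X)$ and $\gamma_1'(\{x\})=0$. The contribution of $\bg'$ is positively homogeneous and does not depend on $(s,\omega)$. As the total infimum is finite, the infimum of this contribution is $0$. Minimizing in $s$ and $\omega$, we obtain
\begin{equation}\label{fact}
S_1\xi(x)=F_1^\circ\big(R_C(\beta_0\circ\xi)(x)\big).
\end{equation}

For constant $\xi$ this reads $P(z)=F_1^\circ(\beta_0(z)+R_C0(x))$. Since $P$ is strictly increasing, $R_C0(x)$ is finite and $\beta_0$ is strictly increasing. Also $F_1^\circ$ is strictly increasing on $\beta_0(I)+R_C0(x)$, and hence $R_C0$ is a constant $c_0$.

Put $\beta:=\beta_0-\beta_0(0)$. Then $\alpha(b)=F_1^\circ(b+\beta_0(0)+c_0)$, which proves (1). As $R_C$ is monotone and commutes with the addition of constants, \eqref{fact} gives $\beta\circ\cS\xi=R_C(\beta\circ\xi)-c_0$. This proves (2).
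\end{proof}

We begin with the case $\eps>0$, $p=2$, and work in the variable $u=e^{-z/\eps}$. The interval $I$ becomes $J=(0,u_*)$. The flow $P_t$ becomes the flow $\Phi_t$ of $\dot u=f(u)$, and $f(1)=0$. The operator $\cS$ becomes
$$\widetilde\cS w_0:=\Phi_1^{-1}(w_1),$$
where $w$ solves \eqref{kpp}. Put $\chi(u):=\beta(-\eps\log u)$ and $L_b:=\chi^{-1}(\chi+b)$. On each compact interval $K\subset J$ the map $L_b$ is defined for small $|b|$, and
\begin{equation}\label{com}
\widetilde\cS(L_b\circ u)=L_b\circ\widetilde\cS u\qquad\text{for }u\in C(X,K).
\end{equation}

We write $T_t:=e^{\eps t\Delta/2}$, and $\langle u\rangle$ for the average of $u$ over $X$. For a locally Lipschitz function $F$ we put
$$\Gamma_F(u):=\int_0^\infty\big(\langle F(T_\tau u)\rangle-F(\langle u\rangle)\big)\,d\tau .$$
The integrand decays exponentially.

\begin{lemma}\label{Lhom}
Let $u\in C(X,J)$ and $u^n(x):=u(nx)$. Then, uniformly on $X$ as $n\to\infty$,
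$$\widetilde\cS u^n=\langle u\rangle+n^{-2}\Gamma_f(u)+o(n^{-2}).$$
\end{lemma}

\begin{proof}
The solution with datum $u^n$ is $w_t(x)=W_{n^2t}(nx)$, where
$$\partial_\tau W=\tfrac\eps2\Delta W+n^{-2}f(W),\qquad W_0=u.$$
For large $n$ and $\tau\le n$, the values of $W$ stay in a fixed compact subset of $J$. There is $\kappa<1$ such that $\osc T_1\varphi\le\kappa\osc\varphi$ for all $\varphi$. Duhamel's formula and Gronwall's lemma give
$$\osc W_{\tau+1}\le(\kappa+Mn^{-2})\osc W_\tau,\qquad\|W_\tau-T_\tau u\|_\infty\le M\tau n^{-2}.$$
Hence $\osc W_\tau\le Me^{-c\tau}$ for $\tau\le n$, with $c>0$ independent of $n$.

The mean satisfies $\frac d{dt}\langle w_t\rangle=f(\langle w_t\rangle)+r(t)$, where $r(t)=\langle f(w_t)\rangle-f(\langle w_t\rangle)$. For $t\le1/n$ we have $|r(t)|\le Me^{-cn^2t}$. By dominated convergence,
$$n^2\int_0^{1/n}r(t)\,dt\longrightarrow\Gamma_f(u).$$
Gronwall's lemma gives $\langle w_t\rangle-\Phi_t(\langle u\rangle)=O(n^{-2})$ on $[0,1/n]$, and therefore
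$$\langle w_{1/n}\rangle=\Phi_{1/n}(\langle u\rangle)+\int_0^{1/n}r(t)\,dt+O(n^{-3}).$$
The oscillation of $w_{1/n}$ is exponentially small, and $\Phi_{1/n}-\mathrm{id}$ has Lipschitz constant $O(1/n)$ near $\langle u\rangle$. Thus
$$w_{1/n}=\Phi_{1/n}\big(\langle u\rangle+n^{-2}\Gamma_f(u)+o(n^{-2})\big)$$
uniformly. We conclude by the comparison principle on $[1/n,1]$.
\end{proof}

\begin{lemma}\label{Laff}
There is an affine function $V(u)=\kappa_1u+\kappa_0$, without zeros in $J$, such that $\chi'=1/V$. Moreover $f''=c/V$ on $J$ for some constant $c$. In particular $f$ is real analytic on $J$.
\end{lemma}

\begin{proof}
Apply \eqref{com} to $u^n$ and let $n\to\infty$. By Lemma \ref{Lhom},
$$\langle L_b\circ u\rangle=L_b(\langle u\rangle)\qquad\text{for all }u\in C(X,K).$$
Letting $u$ approximate two-valued functions, we see that $L_b$ is affine on $K$.

So $y:=\chi^{-1}$ satisfies $y(s+b)=a_1(b)y(s)+a_0(b)$ for $s\in\chi(K)$ and small $|b|$. The coefficients are continuous and $a_1(0)=1$. Averaging in $b$ against a narrow smooth kernel shows that $y$ is smooth. Differentiating at $b=0$ gives $y'=\kappa_1y+\kappa_0$, with constants that do not depend on $K$. As $y$ is not constant, $y'$ never vanishes. This proves the first claim. It also shows that the slope of $L_b$ is
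$$L_b'=V(L_bu)/V(u).$$

Since $L_b$ is affine, the terms of order $n^{-2}$ in \eqref{com} give $\Gamma_f(L_b\circ u)=L_b'\,\Gamma_f(u)$. The map $L_b$ commutes with $T_\tau$, so $\Gamma_F=0$ on $C(X,K)$ for
$$F:=f\circ L_b-L_b'f.$$
Differentiating $\Gamma_F(T_su)=0$ at $s=0$, we get $\langle F(u)\rangle=F(\langle u\rangle)$. Hence $F$ is affine on $K$.

Taking two derivatives, we find that the distribution $Vf''$ is invariant under composition with $L_b$. In the coordinate $\chi$ these maps are translations. Therefore $Vf''$ is constant.
\end{proof}

Lemma \ref{Laff} still allows quadratic $f$, that is, binary branching. It also gives no information outside $J$. The next lemma deals with both points. Since $h$ is convex, the right derivative $f'$ is locally bounded and is continuous outside a countable set. For $u\in J$ with $f(u)\ne0$ and $s\in[0,1]$ put
$$\Lambda_s(u):=\frac{f'(\Phi_s(u))-f'(u)}{f(u)}.$$

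\begin{lemma}\label{Llin}
Assume that $f\not\equiv0$ on $J$. There is a function $\lambda:[0,1]\to\R$ such that, for every $u\in J$ with $f(u)\ne0$,
\begin{equation}\label{lam}
V(u)\Lambda_s(u)=\lambda(s)\qquad\text{for a.e. }s\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Fix such a $u$ and a smooth function $\eta$ on $X$. Let $w$ solve \eqref{kpp} with $w_0=u+\delta\eta$, and put $y_t:=\Phi_t^{-1}(w_t)$. Near $u$ we have $\Phi_t'=f(\Phi_t)/f$. So $\Phi_t$ is of class $C^{1,1}$ there, and $\Phi_t''=\Phi_t'\Lambda_t$ a.e. The chain rule gives
$$\partial_ty=\tfrac\eps2\big(\Delta y+\Lambda_t(y)|\nabla y|^2\big)\quad\text{a.e.},$$
and hence
$$y_t=u+\delta T_t\eta+\frac\eps2\int_0^tT_{t-s}\big(\Lambda_s(y_s)|\nabla y_s|^2\big)ds .$$

By comparison, $|y-u|\le M\delta$. By translation invariance and Lipschitz dependence on the data, $|\nabla y|\le M\delta$. The bound $\|\nabla T_t\varphi\|_\infty\le Mt^{-1/2}\|\varphi\|_\infty$ now yields $\nabla y_t=\delta\nabla T_t\eta+O(\delta^2)$.

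The map $s\mapsto\Phi_s(u)$ is injective. So for all but countably many $s$, we have $\Lambda_s(y_s)\to\Lambda_s(u)$ uniformly on $X$ as $\delta\downarrow0$. By dominated convergence,
\begin{equation}\label{exp}
\widetilde\cS(u+\delta\eta)=u+\delta T_1\eta+\frac{\eps\delta^2}2\int_0^1\Lambda_s(u)\,T_{1-s}|\nabla T_s\eta|^2ds+o(\delta^2).
\end{equation}

We have $L_b(u+\delta\eta)=L_bu+\delta L_b'\eta$. If $|b|$ is small and $f(L_bu)\neq0$, then \eqref{com} and \eqref{exp} give
$$\int_0^1\big[V(L_bu)\Lambda_s(L_bu)-V(u)\Lambda_s(u)\big]\,T_{1-s}|\nabla T_s\eta|^2\,ds=0 .$$
Choose $\eta=\cos x_1+\cos nx_1$ with $n\ge2$. The coefficient of $\cos(n+1)x_1$ in $T_{1-s}|\nabla T_s\eta|^2$ is
$$-n\,e^{-\eps(n+1)^2/2}\,e^{\eps ns}.$$
So the bracket is orthogonal to $e^{\eps ns}$ for every $n\ge2$. By the Weierstrass theorem it vanishes a.e.

The zeros of $f$ in $J$ are isolated. Hence any two other points of $J$ are joined by finitely many such steps, and the lemma follows.
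\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}, ``only if'' part]
If $f\equiv0$ on $J$, then $P$ is the identity, $I=\R$ and $h\equiv0$. So we may use Lemma \ref{Llin}.

For $u$ close to $1$ the orbit $\Phi_s(u)$, $s\in[0,1]$, stays in $J$. Hence $\lambda$ can be chosen smooth. For any $u\in J$ with $f(u)\ne0$, both sides of \eqref{lam} are smooth for small $s$. Differentiating twice at $s=0$ gives $V\,(ff'')'=\lambda''(0)$ on $J$. Since $f''=c/V$, this means that
$$c\,(f'-\kappa_1f/V)\quad\text{is constant on }J.$$

Suppose that $c\ne0$. Differentiating once more gives $\kappa_1(f'-\kappa_1f/V)=c$. So $\kappa_1\ne0$, and we can write $V=\kappa_1(u-u^\circ)$ with $u^\circ\notin J$. Put $c':=c/\kappa_1$. Using $f(1)=0=\chi(1)$, we find
$$f(u)=c'(u-u^\circ)\,\ell(u),\qquad\chi=\frac\ell{\kappa_1},\qquad\text{where }\ \ell(u):=\log\frac{u-u^\circ}{1-u^\circ}.$$
Near $u=1$ we have $\ell\circ\Phi_1=e^{c'}\ell$. Thus, near $z=0$,
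$$\alpha^{-1}=\beta\circ P^{-1}=e^{-c'}\beta .$$
By Lemma \ref{Lsym}, $\alpha^{-1}$ is convex and $\beta$ is concave. So $z\mapsto\log|e^{-z/\eps}-u^\circ|$ is affine near $0$, which forces $u^\circ=0$. Hence $f(u)=c'u\log u$ on $J$.

If $c=0$, then $f(u)=a(1-u)$ on $J$ with $a\ne0$. The convexity of $h$ gives $a>0$.

It remains to show that $J=(0,\infty)$. Let $f_0$ be the function $c'u\log u$ or $a(1-u)$, respectively, on the whole half-line. Its flow $\Phi^0_s$ exists for all $s\ge0$. The corresponding function $\Lambda^0_s(u)$ equals $(e^{c's}-1)/u$ in the first case, where $V=\kappa_1u$, and $0$ in the second. So $V\Lambda^0_s$ does not depend on $u$. Comparing near $u=1$, we see that it equals $\lambda(s)$.

By \eqref{lam}, for every $u\in J\setminus\{1\}$ we get
$$f'(\Phi_s(u))=f_0'(\Phi_s^0(u))\qquad\text{for a.e. }s\in[0,1].$$
The two sides are the derivatives in $s$ of $\log|f(\Phi_s(u))|$ and $\log|f_0(\Phi_s^0(u))|$. Integrating, we get $f(\Phi_s(u))=f_0(\Phi^0_s(u))$, and then $\Phi_s(u)=\Phi_s^0(u)$. But $\Phi_1(u)\to\infty$ as $u\uparrow u_*$, so $u_*=\infty$.

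Therefore $h(z)=-c'z$ or $h(z)=\eps a(e^{z/\eps}-1)$ on all of $\R$.
\end{proof}

We now turn to the case $\eps=0$. For $D\ge0$ and $z\in I$ put
$$H(D,z):=\inf_{g\in L^1}\Big\{\int_0^1m\Psi(g)\,dt+D\,\theta(m)+z\,m(1)\Big\},$$
where $\theta(m):=\big(\int_0^1m^{1-q}dt\big)^{1-p}$. By H\"older's inequality, every speed $v\ge0$ with $\int_0^1v\,dt=l$ satisfies
\begin{equation}\label{hol}
\int_0^1m\,v^p\,dt\ge l^p\,\theta(m),
\end{equation}
with equality for $v=l\,\theta(m)^{q-1}m^{1-q}$. Consequently
\begin{equation}\label{HL}
S_1\xi(x)=\inf_{y\in X}H\big(\operatorname{dist}(x,y)^p/p,\ \xi(y)\big).
\end{equation}
The function $H$ is concave, nondecreasing in each variable, and $H(0,z)=P(z)$.

\begin{lemma}\label{Len}
Let $K\subset I$ be compact. There are $D_K,M>0$ such that the following holds for $z\in K$ and $0\le D\le D_K$. We have $H(D,z)\le P(z)+MD$, and the infimum is attained with $1/M\le m\le M$. For this minimizer, the pair $(\theta,m_1):=(\theta(m),m(1))$ is a supergradient of $H$ at $(D,z)$, and
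\begin{equation}\label{en}
h(H(D,z))+(p-1)D\theta^q=m_1h(z)+(p-1)D\theta^qm_1^{1-q}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta^0(t):=P_{1-t}(z)$ and $k:=\Psi(g)+g\zeta^0+h(\zeta^0)\ge0$. By \eqref{cal} with $e=0$, the functional to be minimized is
$$P(z)+\int_0^1mk\,dt+D\theta(m).$$
A bounded selection $g\in-\partial h(\zeta^0)$ is a minimizer for $D=0$, and it gives $H\le P(z)+MD$.

For $D>0$ we may therefore restrict to those $g$ with $\int mk\,dt\le2MD$. By superlinearity, $|g|+\frac12\Psi(g)\le k+M$. So $|\dot m|\le Mm+mk$, and Gronwall's lemma bounds $m$ from above and away from $0$ when $D$ is small. Then $\int\Psi(g)\,dt$ is bounded, and the direct method in $L^1$ gives a minimizer. The claim about the supergradient is immediate from the definition of $H$.

Put $e:=D\theta^qm^{-q}$. By \eqref{hol}, $\int\tilde m\,e\,dt\ge D\theta(\tilde m)$ for every competitor $\tilde m$, with equality for $\tilde m=m$. So $g$ also minimizes the left side of \eqref{cal} for this fixed $e$. It follows that $H(D,z)=\zeta(0)$ and that $-g\in\partial h(\zeta)$ a.e.

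By the chain rule for convex functions, $\frac d{dt}h(\zeta)=-g\,(h(\zeta)-e)$ a.e. Also $\dot m=gm$ and $\dot e=-qge$. Since $(p-1)q=p$, we obtain
$$\frac d{dt}\Big[m\big(h(\zeta)+(p-1)e\big)\Big]=0 .$$
Comparing $t=0$ and $t=1$ gives \eqref{en}.
\end{proof}

With the notation of Lemma \ref{Lsym}, define a.e. on $\Omega$
$$A:=(Z')^{q-1},\qquad B:=(\alpha')^{q-1},\qquad N:=h(Z)/Z'.$$
The function $A$ is positive and nondecreasing, and $B$ is positive and nonincreasing. For $D=0$, identity \eqref{en} says that $h(P)=P'h$ wherever $P$ is differentiable. Therefore
\begin{equation}\label{hN}
h(Z)=NZ',\qquad h(\alpha)=N\alpha'\qquad\text{a.e. on }\Omega.
\end{equation}

\begin{lemma}\label{Lfe}
There is a function $\psi$, with $\psi(c)\ge c/M$ for a.e. small $c>0$, which has the following property. For every compact interval $K\subset\Omega$ and a.e. sufficiently small $c>0$,
\begin{equation}\label{fe}
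N(b+c)-N(b)=\psi(c)\,\big(A(b)-B(b+c)\big)\qquad\text{for a.e. }b\in K.
\end{equation}
\end{lemma}

\begin{proof}
Choose $a>0$ with $K+a\subset\Omega$, and fix $y\in X$. Let $\varphi_n\in C(X,[0,a])$ vanish at $y$ and equal $a$ outside the ball of radius $1/n$ around $y$. Put $D:=\operatorname{dist}(x,y)^p/p$. By \eqref{HL}, for $b\in K$,
$$S_1\big(Z(b+\varphi_n)\big)(x)\longrightarrow\min\{H(D,Z(b)),\ \alpha(b+a)\}.$$
For small $D$ the minimum is the first term, uniformly in $b\in K$, by Lemma \ref{Len}.

By Lemma \ref{Lsym}, the quantity $\alpha^{-1}\big(S_1(Z(b+\varphi_n))(x)\big)-b$ does not depend on $b\in K$. Hence, for small $D$,
$$H(D,Z(b))=\alpha\big(b+c(D)\big).$$
Here $c(0)=0$, and the germ of $c$ at $0$ does not depend on $K$. The bounds on $m$ in Lemma \ref{Len} show that $c$ is increasing and bi-Lipschitz near $0$.

Let $D>0$ be a point at which $c$ is differentiable. For a.e. $b\in K$, the supergradient in Lemma \ref{Len} must be
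$$\theta=\alpha'(b+c)\,c'(D),\qquad m_1=\alpha'(b+c)/Z'(b).$$
We insert these values in \eqref{en}, divide by $\alpha'(b+c)$ and use \eqref{hN}. This gives \eqref{fe} with
$$\psi(c(D)):=(p-1)D\,c'(D)^q.$$
The lower bound on $\psi$ follows because $c$ is bi-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}, ``only if'' part]
Put $W:=A-B$. If $W=0$ a.e., then $A$ and $B$ are constant, by their opposite monotonicity.

Suppose that $W\not\equiv0$. Equation \eqref{fe} is linear and translation invariant, so it also holds for mollifications of $N,A,B$. Choose a mollification and a point at which $W\ne0$, and solve \eqref{fe} for $\psi$. We see that $\psi$ agrees a.e. near $0$ with a smooth function
$$\psi(c)=\psi_1\,(c+\psi_2c^2+\psi_3c^3)+O(c^4),\qquad\psi_1>0.$$
Now compare the coefficients of $c$, $c^2$ and $c^3$ in \eqref{fe}, for an arbitrary mollification. We get, in the sense of distributions on $\Omega$,
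$$N'=\psi_1W,\qquad\tfrac12W'=\psi_2W-B',\qquad\tfrac16W''=\psi_3W-\psi_2B'-\tfrac12B''.$$
Eliminating $B$ from the last equation gives
\begin{equation}\label{ode}
W''=12(\psi_2^2-\psi_3)\,W,\qquad B'=\psi_2W-\tfrac12W'.
\end{equation}

In all cases, then, $A$ and $B$ are restrictions of entire functions. So $Z'$ and $\alpha'$ are bounded on bounded subsets of $\Omega$. But $Z\to+\infty$ at the right end of $\Omega$, and $\alpha\to-\infty$ at the left end. Hence $\Omega=\R$.

If $A$ and $B$ are constant, then $I=Z(\R)=\R$. By \eqref{fe} the function $N$ is affine. By \eqref{hN} so is $h$, and thus $\Psi$ is frozen.

Assume from now on that $A$ and $B$ are not both constant. A polynomial or periodic function that is positive and monotone on $\R$ is constant. So \eqref{ode} forces $12(\psi_2^2-\psi_3)=\lambda^2$ with $\lambda>0$, and $A,B$ are linear combinations of $1$ and $e^{\pm\lambda b}$. By positivity, monotonicity and $W''=\lambda^2W$,
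$$A=A_0+A_1e^{\lambda b},\qquad B=A_0+B_1e^{-\lambda b},$$
with $A_0,A_1,B_1\ge0$. Consequently
$$N=\frac{\psi_1}\lambda\big(A_1e^{\lambda b}+B_1e^{-\lambda b}\big)+\text{const}.$$

Suppose that $A_0>0$ and $B_1>0$, and let $b\to-\infty$. Then $Z$ tends to $-\infty$ linearly, and $h(Z)=NZ'$ grows exponentially in $|Z|$. At the same time $\alpha$ tends to $-\infty$ like $-e^{\lambda(p-1)|b|}$, and $h(\alpha)=N\alpha'$ is comparable to $|\alpha|^q$. These two descriptions of $h$ near $-\infty$ are incompatible.

If $A_0>0$ and $A_1>0$, the same argument applies as $b\to+\infty$, with $Z$ and $\alpha$ exchanged. Therefore $A_0=0$, and so $A_1,B_1>0$.

It follows that
$$Z=z_*+c_1e^{\lambda(p-1)b},\qquad\alpha=z^*-c_2e^{-\lambda(p-1)b},$$
with $c_1,c_2>0$ and $-\infty<z_*<0<z^*<\infty$. By \eqref{hN},
$$h(z_*+y)=a_1y^q+a_2y+a_3y^{2-q}\quad\text{for }y>0,$$
with $a_1,a_3>0$. Since $h$ is Lipschitz near $z_*$, we must have $q=2$.

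So $p=2$, and $h$ is a polynomial of degree two on $(z_*,\infty)$. The second identity in \eqref{hN} shows that the same is true on $(-\infty,z^*)$. These half-lines overlap and $h(0)=0$. Hence $h(z)=\kappa z^2+az$ on $\R$ with $\kappa>0$, that is, $\Psi(g)=(g+a)^2/(4\kappa)$.
\end{proof}

\section{Examples}

In each of the following examples we identify a static form by comparing \eqref{ddual} with \eqref{CT}. We write $\iota_s$ for the entropy function which is $0$ at $s$ and $+\infty$ elsewhere.

\begin{example}\label{Efro}
(Frozen growth rate) Let $h(z)=az$. Then $I=\R$, and $\cD(\mu_1,\mu_2)$ is finite only if $\mu_2(X)=e^{-a}\mu_1(X)$. Take
$$F_1=\iota_1,\qquad F_2=\iota_{e^a},\qquad C(x,\omega):=\cD(\delta_x,e^{-a}\omega).$$
By Lemma \ref{Ldual}, $C$ is nonnegative, lower semi-continuous and convex in $\omega$, and $R_C\varphi=S_1(e^a\varphi)$. Since $F_1^\circ(\varphi)=\varphi$ and $F_2^\circ(-\varphi)=-e^a\varphi$, we get $\cD=\cE_C$.
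\end{example}

\begin{example}\label{Ekill}
(Schr\"odinger bridges with killing) Let $\eps>0$, $p=2$, and let $\Psi$ be given by \eqref{kill}. Then $f(u)=a(1-u)$, $I=\R$, and equation \eqref{kpp} is linear. Thus
$$S_1\xi=-\eps\log\big(1-e^{-a}+e^{-a}\,T_1e^{-\xi/\eps}\big).$$
Let $C(x,\omega)$ be $\eps$ times the relative entropy of $\omega$ with respect to the heat kernel $T_1(x,\cdot)$. By the Gibbs variational principle, $R_C\varphi=-\eps\log T_1e^{-\varphi/\eps}$. Take $F_2=\iota_1$ and
$$F_1(s):=\eps\Big(s\log\frac s{e^{-a}}+(1-s)\log\frac{1-s}{1-e^{-a}}\Big)\quad\text{for }s\in[0,1],$$
with $F_1(s)=+\infty$ for $s>1$. Then $F_1^\circ(\varphi)=-\eps\log(1-e^{-a}+e^{-a-\varphi/\eps})$. So $F_1^\circ(R_C\xi)=S_1\xi$, and $\cD=\cE_C$.
\end{example}

\begin{example}\label{EHK}
(The Hellinger--Kantorovich model \cite{CPSV2,LMS18}) Let $\eps=0$, $p=2$ and $\Psi(g)=(g+a)^2/(4\kappa)$. Suppose first that $a=0$, so that $I=(-1/\kappa,\infty)$.

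With $r=\sqrt m$, the Lagrangian of a path is $\kappa^{-1}(\dot r^2+\frac\kappa2r^2|\dot y|^2)$. This is a Euclidean kinetic energy in polar coordinates, and minimizing it gives
$$S_1\xi(x)=\frac1\kappa\inf_{y\in X}\Big(1-\frac{e^{-\kappa c(x,y)}}{1+\kappa\xi(y)}\Big),$$
where
$$c(x,y):=-\frac1\kappa\log\cos^2\min\Big\{\sqrt{\kappa/2}\,\operatorname{dist}(x,y),\frac\pi2\Big\}.$$
For $n>0$ the curve $nt^2\delta_y$ has action $n/\kappa$, so Lemma \ref{Ldual}(3) applies. Take $F_1=F_2=U/\kappa$ and $C(x,\omega)=\int c(x,y)\,d\omega(y)$. Since $U^\circ(\varphi)=1-e^{-\varphi}$, the substitution $1+\kappa\xi=e^{\kappa\varphi}$ turns \eqref{ddual} into \eqref{CT}.

For $a\ne0$, replace $\rho_t$ by $e^{at}\rho_t$ and use the time variable $(e^{at}-1)/(e^a-1)$. If $\cD^0$ denotes the cost for $a=0$, this gives
$$\cD(\mu_1,\mu_2)=\frac a{e^a-1}\,\cD^0(\mu_1,e^a\mu_2).$$
This is again of the form \eqref{woet}: replace $F_2(s)$ by $e^aF_2(e^{-a}s)$, and multiply $F_1,F_2,C$ by $a/(e^a-1)$.
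\end{example}

Examples \ref{Efro}--\ref{EHK} complete the proofs of Theorems \ref{T1} and \ref{T2}. Corollary \ref{C1} follows at once. In Corollary \ref{C2} we have $f(u)=\lambda(\sum_na_nu^n-u)$. This function is of the form $a(1-u)$ or $c'u\log u$ exactly when $a_n=0$ for all $n\ge2$.

\begin{example}
(Relocation and Marton's costs) Let $Y$ be a compact metric space and $k>0$. We have $j_k(0)=0$ and
$$j_k'(w)=\frac1{1+2k\sinh w+2k^2(\cosh w-1)},$$
which decreases from $1$ to $0$ on $[0,\infty)$. Hence $\vartheta_k$ is convex, continuous and nondecreasing on $[0,1]$, with $\vartheta_k(0)=0$ and $\vartheta_k(1)=\log(1+1/k)$. By concave duality,
$$j_k(w)=\min_{0\le m\le1}\{\vartheta_k(m)+(1-m)w\}\qquad\text{for }w\ge0.$$

The map $(x,\omega)\mapsto\omega(Y\setminus\{x\})$ is lower semi-continuous, because the complement of the diagonal is open. So the cost $C$ of Theorem \ref{T3} is lower semi-continuous and convex in $\omega$. Mass that leaves $x$ is best sent to a minimum point of $\varphi$, and therefore
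\begin{equation}\label{RCk}
R_C\varphi=\min\varphi+j_k(\varphi-\min\varphi)\qquad\text{for }\varphi\in C(Y).
\end{equation}
\end{example}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $P_t(z):=z/(1+tz)$. For $\xi\in C(Y)$ with $z:=\min\xi>-1$, define
$$S_t\xi:=\frac{kP_t(z)+P_t\big((1+k)\xi-kz\big)}{1+k},\qquad0\le t\le1.$$
Let $y_0$ be a minimum point of $\xi$. Then $\min S_t\xi=S_t\xi(y_0)=P_t(z)$. From $\partial_tP_t=-P_t^2$ and the identity
$$\frac{ka^2+b^2}{1+k}=\Big(\frac{ka+b}{1+k}\Big)^2+k\Big(\frac{b-a}{1+k}\Big)^2,$$
we see that $\zeta_t:=S_{1-t}\xi$ solves
$$\partial_t\zeta=\zeta^2+k(\zeta-\min\zeta)^2.$$

For any admissible $(\rho,g,r,\sigma)$ with finite action it follows that
\begin{align*}
\frac d{dt}\int\zeta_t\,d\rho_t&\ge\int\Big(\zeta^2+g\zeta+k(\zeta-\min\zeta)^2-r(\zeta-\min\zeta)\Big)d\rho_t\\
&\ge-\int\Big(\frac{g^2}4+\frac{r^2}{4k}\Big)d\rho_t .
\end{align*}
Equality holds for
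$$g=-2\zeta,\qquad r=2k(\zeta-\min\zeta),\qquad\sigma_t=\Big(\int r\,d\rho_t\Big)\delta_{y_0}.$$
With these choices the equation for $\rho$ is linear with bounded coefficients, and it has a nonnegative solution starting from any $\mu_1$. Hence \eqref{val} holds with $\cT_k$ in place of $\cD$.

The proof of Lemma \ref{Ldual}(1) applies in the variables $(\rho,g\rho,r\rho,\sigma)$. It shows that $\cT_k$ is convex, homogeneous and lower semi-continuous, and that its infimum is attained when finite. The curve $nt^2\delta_{y}$ has action $n$, so the infimum in \eqref{val} is $-\infty$ when $\min\xi<-1$. Thus \eqref{ddual} holds for $\cT_k$, with $I=(-1,\infty)$.

Now write $\xi=e^\varphi-1$ and $w=\varphi-\min\varphi$. By \eqref{RCk},
$$1-S_1\xi=\frac{e^{-\min\varphi}}{1+k}\Big(k+\frac1{(1+k)e^w-k}\Big)=e^{-\min\varphi-j_k(w)}=e^{-R_C\varphi}.$$
So $S_1\xi=U^\circ(R_C\varphi)$ and $-\xi=U^\circ(-\varphi)$. Comparing \eqref{ddual} with \eqref{CT}, we obtain $\cT_k=\cE_C$.

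The null plan gives $\cT_k(\mu_1,\mu_2)\le\mu_1(Y)+\mu_2(Y)$. A minimizer with zero action is a constant curve, so $\cT_k$ vanishes only on the diagonal. Since the action is quadratic, concatenating rescaled curves gives
$$\cT_k(\mu_1,\mu_3)\le\frac{\cT_k(\mu_1,\mu_2)}s+\frac{\cT_k(\mu_2,\mu_3)}{1-s},\qquad0<s<1.$$
Minimizing in $s$ yields the triangle inequality for $\sqrt{\cT_k}$.

Along a minimizer, $\cT_k(\rho_s,\rho_t)$ is at most $t-s$ times the action on $[s,t]$. Apply this on $[0,s]$, $[s,t]$ and $[t,1]$, and use the triangle and Cauchy--Schwarz inequalities. All the resulting inequalities must be equalities, so
$$\cT_k(\rho_s,\rho_t)=(t-s)^2\,\cT_k(\mu_1,\mu_2)\qquad\text{for }0\le s\le t\le1.$$

Finally, suppose that $\cT_k=\cE_{C'}$ for some entropies and a classical cost $C'(x,\omega)=\int c(x,y)\,d\omega(y)$. The proof of \eqref{fact} used only \eqref{val} and the strict monotonicity of $P$, so \eqref{fact} holds here with $C'$ in place of $C$. The operator $R_{C'}$ commutes with pointwise minima, and hence so does $S_1$.

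Take $x\ne y$ in $Y$ and $\xi\in C(Y,[0,2])$ with $\xi(y)=0$ and $\xi(x)=2$. Then
$$S_1(\min\{\xi,1\})(x)=\frac1{2+k}<\min\Big\{\frac2{3+2k},\frac12\Big\}=\min\{S_1\xi(x),S_11(x)\},$$
which is a contradiction.
\end{proof}

\end{document}
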